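\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\Dp}{\ensuremath{\mathrm{D}^p}}
\newcommand{\Stwo}{\ensuremath{\Sigma^p_2}}
\newcommand{\Dlog}{\ensuremath{\Delta^p_2[\log n]}}

\title{Redundancy of CNF Formulae:\\ Shorter Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An irredundant equivalent subset (IES) of a CNF formula is a minimal
subset of its clauses having the same models. Liberatore determined the
complexity of six problems about these subsets. In particular, he proved
that the existence of an IES of at most $k$ clauses is \Stwo-complete. We
prove this by a direct reduction from quantified Boolean formulae that has
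linear size and needs neither weights nor an intermediate problem. A
second construction, in which only two clauses can be removed, gives the
hardness of uniqueness, verification, necessity and irredundancy. All six
results are proved in full; for the remaining one, usefulness, we keep the
original reduction.
\end{abstract}

\tableofcontents

\section{Introduction}

Some clauses of a CNF formula may follow from the others. Deleting such
clauses one at a time ends in an \emph{irredundant equivalent subset}, or
IES. The outcome depends on the order of the deletions, so one may ask how
small it can be, which clauses can or must survive, and whether the order
matters at all. The main result of Liberatore~\cite{Lib05} is the
classification in Table~\ref{results}. Two of its entries, size and
uniqueness, have long hardness proofs. We replace both by short ones and
prove the whole table from the standard complete problems.

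\begin{table}[ht]
\centering
\begin{tabular}{llc}
Question & Complete for & Theorem \\
\hline
Is $\Pi$ irredundant? & \np & \ref{irredundancy} \\
Is $\Pi'$ an IES of $\Pi$? & \Dp & \ref{verification} \\
Has $\Pi$ an IES of at most $k$ clauses? & \Stwo & \ref{size} \\
Does every IES of $\Pi$ contain $\gamma$? & \np & \ref{necessity} \\
Does some IES of $\Pi$ contain $\gamma$? & \Stwo & \ref{usefulness} \\
Has $\Pi$ exactly one IES? & \Dlog & \ref{uniqueness} \\
\hline
\end{tabular}
\caption{Liberatore's classification, and where it is proved here}
\label{results}
\end{table}

The size problem is a relative of formula minimization, in which the
smaller formula need not be part of the given one. Minimization is
\Stwo-complete for DNF formulae~\cite{Uma01}. For unrestricted formulae,
completeness was proved under Turing reductions by Buchfuhrer and
Umans~\cite{BU11}; a recent note by Jaakkola~\cite{Jaa26} gives a many-one
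reduction.

We know of two earlier routes to the hardness of the size problem itself.
Both must overcome the same obstacle: a bound on size should force a
choice of truth values, but a subset may save clauses in one place and
spend them in another. Liberatore~\cite[Theorem~3]{Lib05} uses weights.
Each truth value costs a block of unit clauses larger than the matrix of
the quantified formula, and a further, oversized contradiction makes the
whole set unsatisfiable. The reduction has five groups of clauses and
three numerical parameters. For $n$ existential variables and a matrix of
$m$ clauses, it produces $\Omega(nm)$ clauses.

The other route is that of Umans~\cite{Uma99}, who studied the DNF form of
the problem under the name \textsc{irredundant}; see
also~\cite{SU02,DU09}. It also yields hardness of approximation, which we
do not address. As we recall it, this route first establishes the hardness
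of a succinct covering problem. It then protects terms from deletion by
padding each with all but one of a list of new variables, a device that
also occurs in~\cite{PW88,Uma01}.

Our proof removes the obstacle before the reduction starts:
\begin{quote}
the matrix of the quantified formula can be assumed to be irredundant.
\end{quote}
It suffices to give every clause a private variable and to quantify these
variables existentially. After this, one more variable fixes all clauses
except those that encode the truth values, and nothing can be saved. The
reduction has three groups of clauses, $4n+5m$ in total, and is verified
by splitting on two variables. The only counting left is that a set of at
most $n$ elements meeting $n$ disjoint pairs meets each of them once.

Several ingredients come from~\cite{Lib05}: the private variables, the
standard replacement of a positive literal by the negation of a new
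variable, and the four-clause formula we use to encode a choice. The last
is Example~1 of that paper, where it shows that there can be exponentially
many IES's. Fixing one part of a formula while the rest varies is also a
known method~\cite{Lib05,BM12,Lib22}. Our contribution is the
normalization above, the reduction it permits (Theorem~\ref{size}), and
the formula of Lemma~\ref{pair}, which shortens the proof for uniqueness.
The reductions for the two \np\ entries and for usefulness are essentially
Liberatore's. No result of~\cite{Lib05} is used without proof. Its last
part, on other notions of equivalence, is not treated here.

\section{Redundancy and Equivalent Subsets}

A formula is a finite set of non-tautological clauses, and its size is the
number of its clauses. For a literal $l$, we write $l \vee \Gamma$ for
$\{l \vee \gamma \mid \gamma \in \Gamma\}$. A set of literals is also read
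as a set of unit clauses.

\begin{definition}
A formula is \emph{irredundant} if none of its proper subsets is
equivalent to it. An \emph{IES} of $\Pi$ is an irredundant subset of $\Pi$
equivalent to $\Pi$. A clause is \emph{necessary} in $\Pi$ if every IES
contains it, and \emph{useful} if some IES does.
\end{definition}

The IES's are thus the equivalent subsets that are minimal under
inclusion, and every equivalent subset contains one.

A \emph{witness} of a clause $\gamma \in \Pi$ is an assignment that
falsifies $\gamma$ and no other clause of $\Pi$. It exists exactly when
$\Pi \setminus \{\gamma\} \not\equiv \Pi$. Hence a formula is irredundant
if and only if all its clauses have witnesses. The following facts,
Lemmas~1 and~2 of~\cite{Lib05}, are needed only for upper bounds.

\begin{lemma}
\label{witness}
A clause is necessary in $\Pi$ if and only if it has a witness. The
formula $\Pi$ has exactly one IES if and only if its necessary clauses
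imply $\Pi$.
\end{lemma}

\begin{proof}
Some IES avoids $\gamma$ if and only if
$\Pi \setminus \{\gamma\} \equiv \Pi$, which gives the first claim. The
set $N$ of necessary clauses is the intersection of all IES's. If there is
only one IES, it is $N$, so $N \models \Pi$. If $N \models \Pi$, every IES
equals $N$ by minimality.
\end{proof}

For $\Gamma = \{\gamma_1,\ldots,\gamma_m\}$, take new variables
$c_1,\ldots,c_m$, called \emph{private}, and let
\[
\Gamma^+ = \{\gamma_1 \vee c_1, \ldots, \gamma_m \vee c_m\}.
\]
This formula is irredundant: a witness of $\gamma_j \vee c_j$ is obtained
by falsifying that clause and making the other private variables true.

The next lemma shows how to attach optional clauses $S$ to an irredundant
formula $H$ without making any clause of $H$ removable.

\begin{lemma}
\label{fix}
Let $H$ be irredundant, let $S$ be a formula, and let $a$ be a variable
occurring in neither. The equivalent subsets of $H \cup (a \vee S)$ are
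exactly the sets $H \cup (a \vee T)$ such that $T \subseteq S$ and
$H \cup T \models S$.
\end{lemma}

\begin{proof}
Every subset has the form $H' \cup (a \vee T)$, with $H' \subseteq H$ and
$T \subseteq S$. For $a$ true, equivalence with the whole set says
$H' \equiv H$, that is, $H' = H$. For $a$ false, it then says
$H \cup T \equiv H \cup S$.
\end{proof}

This is all that the size problem requires. Four of the other lower bounds
come from a case of Lemma~\ref{fix} in which $S$ has two clauses.

\begin{lemma}
\label{pair}
Let $\Gamma$ and $\Sigma$ be formulae on disjoint variables, and let $t$
and $a$ be new variables. Let $\Delta = \Gamma \cup (\neg t \vee \Sigma)$,
and let $g$ be the disjunction of the private variables of $\Delta^+$.
Define
\[
\Pi_1 = \Delta^+ \cup \{a \vee g\}, \qquad
\Pi_2 = \Delta^+ \cup \{a \vee g \vee t\}, \qquad
\Pi(\Gamma,\Sigma) = \Pi_1 \cup \Pi_2 .
\]
Then $\Pi(\Gamma,\Sigma)$ is satisfiable, and its IES's are exactly:
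\begin{enumerate}
\item $\Delta^+$, if $\Gamma$ is unsatisfiable;
\item $\Pi_1$, if $\Gamma$ and $\Sigma$ are both satisfiable;
\item $\Pi_1$ and $\Pi_2$, if $\Gamma$ is satisfiable and $\Sigma$ is not.
\end{enumerate}
\end{lemma}

\begin{proof}
Making all variables true gives a model. Apply Lemma~\ref{fix} to
$H = \Delta^+$ and $S = \{g,\, g \vee t\}$. As $S \equiv \{g\}$, we need
the minimal $T \subseteq S$ such that $\Delta^+ \cup T \models g$. The set
$T=\{g\}$ always has this property. Falsifying $g$ turns $\Delta^+$ into
$\Delta$. Hence $T = \emptyset$ has the property if and only if $\Delta$
is unsatisfiable, that is, $\Gamma$ is. Likewise, $T = \{g \vee t\}$ has
it if and only if $\Delta \cup \{t\}$ is unsatisfiable, that is, $\Gamma$
or $\Sigma$ is.
\end{proof}

\section{Complexity Results}

Completeness is meant under polynomial-time many-one reductions. We rely
on three classical results, in which $\Gamma$ and $\Sigma$ are CNF
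formulae.
\begin{itemize}
\item Satisfiability of $\Gamma$ is \np-complete~\cite{Coo71}.
\item Deciding whether $\Gamma$ is satisfiable and $\Sigma$ is not is
\Dp-complete~\cite{PY84}. By renaming, the two may be taken to share no
variable.
\item Validity of $\exists X \forall Y . \neg \Gamma$ is
\Stwo-complete~\cite{Sto76,Wra76}. Validity means that some assignment to
$X$ does not extend to a model of $\Gamma$. We may assume
$X \neq \emptyset$.
\end{itemize}
Here \Dp\ consists of the intersections of a language in \np\ with one in
\conp. The class \Dlog\ consists of the languages decidable in polynomial
time with logarithmically many satisfiability queries.

The first two entries of the table can be read off Lemma~\ref{pair}.

\begin{theorem}
\label{irredundancy}
It is \np-complete to decide whether a formula is irredundant.
\end{theorem}

\begin{proof}
Membership: guess a witness for each clause.

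Hardness: the set $\Pi_1$ is always equivalent to $\Pi(\Gamma,\emptyset)$,
so it is irredundant if and only if it is an IES of that formula. By
Lemma~\ref{pair}, this happens if and only if $\Gamma$ is satisfiable.
\end{proof}

\begin{theorem}
\label{verification}
It is \Dp-complete to decide, given $\Pi$ and $\Pi'$, whether $\Pi'$ is an
IES of $\Pi$.
\end{theorem}

\begin{proof}
Membership: irredundancy of $\Pi'$ is in \np, and the condition that
$\Pi' \subseteq \Pi$ and $\Pi' \models \Pi$ is in \conp.

Hardness: by Lemma~\ref{pair}, $\Pi_2$ is an IES of $\Pi(\Gamma,\Sigma)$
if and only if $\Gamma$ is satisfiable and $\Sigma$ is not.
\end{proof}

We come to the central result. When $x$ and $z$ are equivalent, either of
$a \vee x$ and $a \vee z$ can be deleted, but not both. This is how a
truth value will be chosen. We make the equivalence conditional on a
variable $u$, which can be derived only if the chosen values refute the
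matrix.

\begin{theorem}
\label{size}
It is \Stwo-complete to decide, given $\Pi$ and an integer $k$, whether
$\Pi$ has an IES of at most $k$ clauses.
\end{theorem}

\begin{proof}
Such an IES exists if and only if some equivalent subset has at most $k$
clauses. Membership: guess this subset and check that it implies $\Pi$.

Hardness: let $\exists X \forall Y . \neg \Gamma$ be given. We may assume
that $\Gamma$ is irredundant, by replacing it with $\Gamma^+$ and adding
the private variables to $X$. Validity is unchanged, since $\Gamma$
implies $\Gamma^+$, and $\Gamma^+$ becomes $\Gamma$ when the private
variables are false.

Write $X = \{x_1,\ldots,x_n\}$ and take new variables
$z_1,\ldots,z_n,u,a$. Let $\Gamma^N$ be $\Gamma$ with each positive
literal $x_i$ replaced by $\neg z_i$. Let
$E = \{x_i \rightarrow z_i,\ z_i \rightarrow x_i \mid 1 \leq i \leq n\}$
and $S = \{x_1,z_1,\ldots,x_n,z_n\}$. The reduction outputs
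\[
\Pi = \underbrace{(u \vee \Gamma^N) \cup (\neg u \vee E)}_{H}
\cup\, (a \vee S), \qquad k = |H| + n .
\]

The set $H$ is irredundant, because the two values of $u$ reduce it to
$\Gamma^N$ and to $E$, and both are irredundant. For $\Gamma^N$, extend
the witnesses in $\Gamma$ by $z_i = \neg x_i$. For $E$, make a single
variable of $S$ true.

By Lemma~\ref{fix}, the question is whether $H \cup T \models S$ for some
$T \subseteq S$ with $|T| \leq n$. Splitting on $u$, this entailment
amounts to
\[
\text{(i)}\quad E \cup T \models S
\qquad \text{and} \qquad
\text{(ii)}\quad \Gamma^N \cup T \models S .
\]

Condition (i) says that $T$ meets every pair $\{x_i,z_i\}$. The sets of at
most $n$ elements that do so are exactly the sets
\[
T_\omega = \{x_i \mid \omega \models x_i\} \cup
           \{z_i \mid \omega \models \neg x_i\},
\]
where $\omega$ is an assignment to $X$.

Condition (ii) fails for $T_\omega$ if and only if $\omega$ extends to a
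model of $\Gamma$. Indeed, such a model, with $z_i = \neg x_i$, satisfies
$\Gamma^N \cup T_\omega$ but not $S$. Conversely, if (ii) fails, take a
model of $\Gamma^N \cup T_\omega$ and make the variables of
$S \setminus T_\omega$ false. It remains a model, as these variables have
no positive occurrence in $\Gamma^N$. It now extends $\omega$ and has
$z_i = \neg x_i$ for all $i$, so it satisfies $\Gamma$.

A suitable $T$ therefore exists if and only if
$\exists X \forall Y . \neg \Gamma$ is valid.
\end{proof}

Liberatore's proof shows slightly more than his statement: the formula can
be required to be satisfiable, or to be unsatisfiable. The second form has
been used in later work~\cite{ABB21}. Both follow from the reduction
above. For the second, and only there, we borrow his blocks of unit
clauses.

\begin{corollary}
\label{restricted}
The problem of Theorem~\ref{size} is \Stwo-hard for satisfiable formulae
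with at most three literals per clause. It is also \Stwo-hard for
unsatisfiable formulae, with no bound on the length of clauses.
\end{corollary}

\begin{proof}
We keep the notation of the previous proof. Making all variables true
satisfies $\Pi$, and all clauses of more than three literals are in $H$.
Split such a clause $h_1 \vee h_2$ into shorter clauses $h_1 \vee e$ and
$\neg e \vee h_2$, with $e$ new. An assignment satisfies the old clause if
and only if it extends to a model of the new ones. Satisfiability, the
condition $H \cup T \models S$, and the existence of witnesses for the
other clauses of $H$ are thus preserved. A witness of the old clause gives
witnesses of the two new ones, one for each value of $e$. So $H$ stays
irredundant. After all splits, Lemma~\ref{fix} applies as before, with
$k = |H|+n$ for the new $H$.

For the second claim, let $r = |H| + 2n + 2$ and take new variables
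$s^1,\ldots,s^r$ for each $s \in S$. The set
\[
B = H \cup \Big\{ \bigvee_{s \in S} \neg s \Big\} \cup
\{ s^1 \wedge \cdots \wedge s^r \rightarrow s \mid s \in S \}
\]
has $r-1$ clauses. Output the unsatisfiable formula made of $B$ and all
unit clauses $s^j$, with the bound $(n+1)r-1$. Its equivalent subsets are
its unsatisfiable subsets.

If $|T| \leq n$ and $H \cup T \models S$, then $B$ and the units $s^j$
with $s \in T$ form an unsatisfiable subset within the bound. Conversely,
let $\Pi'$ be any unsatisfiable subset within the bound, and let $T$
consist of those $s$ whose $r$ units are all in $\Pi'$. Then
$|T| \leq n$. A model of $H \cup T$ falsifying $S$ would extend to a model
of $\Pi'$, by making $s^j$ true exactly when that unit is in $\Pi'$. Hence
$H \cup T \models S$.
\end{proof}

The next two problems concern a single clause.

\begin{theorem}
\label{necessity}
It is \np-complete to decide whether a clause is necessary in a formula.
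\end{theorem}

\begin{proof}
Membership: by Lemma~\ref{witness}, it suffices to guess a witness.

Hardness: by Lemma~\ref{pair}, $a \vee g$ is necessary in
$\Pi(\Gamma,\emptyset)$ if and only if $\Gamma$ is satisfiable.
\end{proof}

For usefulness, the reduction of~\cite[Theorem~5]{Lib05} is already short.
We include it to complete the table.

\begin{theorem}
\label{usefulness}
It is \Stwo-complete to decide whether a clause is useful in a formula.
\end{theorem}

\begin{proof}
Membership: guess a subset containing the clause, and check that it is an
IES by two satisfiability queries (Theorem~\ref{verification}).

Hardness: given $\exists X \forall Y . \neg \Gamma$, take a new variable
$w$ and let
\[
\Pi = \{x, \neg x \mid x \in X\} \cup \{w\} \cup (\neg w \vee \Gamma).
\]
Since $\Pi$ has no model, its IES's are its minimal unsatisfiable subsets.
Suppose that an assignment $\omega$ to $X$ does not extend to a model of
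$\Gamma$. Its literals, together with $\{w\} \cup (\neg w \vee \Gamma)$,
form an unsatisfiable set that becomes satisfiable when the clause $w$ is
deleted. Any IES inside this set contains $w$.

Conversely, an IES containing $w$ includes no pair $\{x,\neg x\}$, by
minimality. Choose $\omega$ satisfying its unit clauses over $X$. A model
of $\Gamma$ extending $\omega$, with $w$ true, would satisfy the IES, so
there is none. Thus $w$ is useful if and only if the quantified formula is
valid.
\end{proof}

The last problem is uniqueness. Lemma~\ref{pair} gives two IES's precisely
when one formula is satisfiable and another is not, and a condition of
this kind can certify a whole run of an oracle machine. Enumerating the
runs, and counting the positive answers in the upper bound, are standard
techniques~\cite{Hem89,BH91}.

\begin{theorem}
\label{uniqueness}
It is \Dlog-complete to decide whether a formula has exactly one IES.
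\end{theorem}

\begin{proof}
Membership: whether at least $q$ clauses of $\Pi$ have witnesses is a
question in \np. Binary search finds the exact number $q$ of necessary
clauses with logarithmically many queries. One more query asks for $q$
distinct clauses with witnesses, and an assignment that satisfies these
clauses but not $\Pi$. By Lemma~\ref{witness}, the IES is unique if and
only if the answer is no.

Hardness: fix a polynomial-time machine making logarithmically many
satisfiability queries, clocked so that both bounds hold whatever answers
it receives. Given an input, simulate it on each of the polynomially many
sequences of answers. For each rejecting run $\rho$, rename the queries so
that they share no variables. Let $\Gamma_\rho$ be the union of those
answered yes. If $Q_1,\ldots,Q_p$ are those answered no, take new
variables $e_1,\ldots,e_p$ and let
\[
\Sigma_\rho = \{e_1 \vee \cdots \vee e_p\} \cup
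\bigcup_{j=1}^{p} (\neg e_j \vee Q_j),
\]
where the first clause is empty if $p=0$. This formula is satisfiable if
and only if some $Q_j$ is. The answers in $\rho$ are therefore all correct
if and only if $\Gamma_\rho$ is satisfiable and $\Sigma_\rho$ is not. By
Lemma~\ref{pair}, $\Pi(\Gamma_\rho,\Sigma_\rho)$ has two IES's in this
case, and one otherwise.

Let $\Pi$ be the union of these formulae, on disjoint variables, over all
rejecting runs. As each of them is satisfiable, a subset of $\Pi$ is
equivalent to $\Pi$ if and only if it contains an equivalent subset of
each. The IES's of $\Pi$ are thus obtained by choosing one IES of each
part. There is exactly one if and only if no rejecting run is correct,
that is, the machine accepts.
\end{proof}

\section{Conclusions}

Five of the six lower bounds of Table~\ref{results} rest on one
observation: if a new variable is added to all clauses outside an
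irredundant part of a formula, no clause of that part can be removed. For
the size problem, the matrix can be placed in the irredundant part at no
cost, because the existential quantifier absorbs its private variables.
For uniqueness, two optional clauses for each run of the machine are
enough.

Weights remain only in the unsatisfiable case of
Corollary~\ref{restricted}. Lemma~\ref{fix} is of no help there, since
$H \cup (a \vee S)$ is satisfiable whenever $H$ is.

\end{document}
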